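# Sharp worst-case residuals of the relaxed proximal point algorithm with variable parameters

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the error-free relaxed proximal point algorithm in Hilbert spaces when both the steps $c_k$ and the relaxation factors $\rho_k\in(0,2)$ vary. Suppose that $c_k\le t$ and $\Sigma_n=\sum_{k<n}\rho_k(2-\rho_k)c_k^2\to\infty$. We prove that the worst value of the residual $\|x_n-J_tx_n\|$, over all maximal monotone operators and all starting points at distance one from the zero set, is asymptotic to $t/\sqrt{e\Sigma_n}$. The parameters need no lower bound and no regularity. For a class of ordered parameters, and for a class of slowly varying parameters when $n$ is large, we show that a planar rotation is exactly the worst case. This gives the exact rate, for large $n$, for a constant step and any constant factor in $(0,2)$.

**Keywords:** maximal monotone operator, relaxed proximal point algorithm, worst-case rate, Krasnosel'skiĭ–Mann iteration

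## 1. Introduction

Let $H$ be a real Hilbert space and let $A$ be a maximal monotone operator on $H$ whose zero set $S$ is nonempty. For $c>0$, write $J_c=(I+cA)^{-1}$ for the resolvent and $A_c=(I-J_c)/c$ for the Yosida approximation.

The proximal point algorithm (PPA) looks for a point of $S$ by composing resolvents [1]. Its relaxed form (RPPA), due to Eckstein and Bertsekas [2], is

$$x_{k+1}=(1-\rho_k)x_k+\rho_kJ_{c_k}x_k,\qquad c_k>0,\quad 0<\rho_k<2. \tag{1.1}$$

Marino and Xu [3] and Wang and Wang [4, Theorem 7] obtained weak convergence when

$$\sum_k\rho_k(2-\rho_k)=\infty,\qquad 0<\inf_kc_k\le\sup_kc_k<\infty,\qquad\sum_k|c_{k+1}-c_k|<\infty. \tag{1.2}$$

The proof in [4] bounds each increase of the residual $\|x_k-J_{c_k}x_k\|$ by a multiple of $|c_{k+1}-c_k|$. That paper also points to faster convergence as a reason for allowing $\rho_k>1$. This suggests a question. *Exactly how large can the residual be after $n$ steps? Does oscillation of the steps make it larger, and does overrelaxation make it smaller?*

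Fix the parameters, and let $R_n(t)$ be the least constant such that

$$\|A_tx_n\|\le R_n(t)\operatorname{dist}(x_0,S)$$

for every $H$, $A$ and $x_0$. Put $\Sigma_n=\sum_{k<n}\rho_k(2-\rho_k)c_k^2$.

The estimate $R_n(c_n)\le\Sigma_n^{-1/2}$ is known in two cases. For $\rho_k\equiv1$ it is due to Brézis and Lions [5]. For constant steps it is the Hilbert space bound for the Krasnosel'skiĭ–Mann iteration [6, 7]. Combettes and Madariaga [8] recently gave little-$o$ rates for individual orbits, again treating the two cases separately. The sharp constants that we know of require both parameters to be fixed. Gu and Yang [9] proved that

$$R_n(c)^2=\frac{n^n}{(n+1)^{n+1}c^2}\qquad(c_k\equiv c,\ \rho_k\equiv1), \tag{1.3}$$

and Lieder [10] treated a constant factor $\rho\ge1$. The corresponding problem in general normed spaces has a different answer [6, 11].

In Section 3 we prove that

$$R_n(t)\sim(e\Sigma_n)^{-1/2} \tag{1.4}$$

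whenever $\sup_kc_k\le t$ and $\Sigma_n\to\infty$. The error estimate is uniform in the parameters and also allows growing steps. To first order, then, the worst case does not depend on the variation or the order of the steps, and the factors $\rho_k$ and $2-\rho_k$ are equally good. In Section 4 we compute $R_n(c_n)$ exactly for two classes of variable parameters. For the second class, which includes constant underrelaxation, $n$ must be large.

## 2. Some lemmas

Set $p_k=J_{c_k}x_k$ and $v_k=A_{c_k}x_k\in Ap_k$, and let

$$h_k=\rho_kc_k,\qquad a_k=(\rho_k-1)c_k,\qquad\omega_k=\rho_k(2-\rho_k)c_k^2.$$

Then $|a_k|<c_k$, $h_k=c_k+a_k$, $\omega_k=c_k^2-a_k^2\le2h_kc_k$, and

$$x_k=p_k+c_kv_k,\qquad x_{k+1}=x_k-h_kv_k=p_k-a_kv_k. \tag{2.1}$$

The first lemma collects standard facts.

**Lemma 1** (see [12]). *For $c>0$ and $0<\rho<2$, the maps $I-J_c$ and $I-\rho cA_c$ are nonexpansive, and $\|x-J_cx\|$ is nondecreasing in $c$. For $z\in S$,*

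$$\|x_{k+1}-z\|^2\le\|x_k-z\|^2-\omega_k\|v_k\|^2.$$

For $\varepsilon\ge0$, write $w\in A^\varepsilon q$ if $\langle q-p,w-v\rangle\ge-\varepsilon$ whenever $v\in Ap$. We need the two-point case of the transportation formula of Burachik, Sagastizábal and Svaiter.

**Lemma 2** ([13]). *Let $w\in A^\varepsilon q$, $v\in Ap$ and $0\le\theta\le1$. Put*

$$q^+=(1-\theta)q+\theta p,\qquad w^+=(1-\theta)w+\theta v,\qquad\varepsilon^+=(1-\theta)\varepsilon+\theta(1-\theta)\langle p-q,v-w\rangle.$$

*Then $\varepsilon^+\ge0$ and $w^+\in A^{\varepsilon^+}q^+$.*

Our lower bound comes from planar rotations, as in [9]. For $b>0$, define

$$\Phi(b)=\Phi_{n,t}(b)=\frac{b}{1+t^2b}\prod_{k<n}\frac{1+a_k^2b}{1+c_k^2b}.$$

Its logarithmic derivative is given by

$$\frac{b\Phi'(b)}{\Phi(b)}=\frac1{1+t^2b}-\sum_{k<n}\Big(\frac1{1+a_k^2b}-\frac1{1+c_k^2b}\Big). \tag{2.2}$$

**Lemma 3.** *For all parameters, $n\ge1$ and $t>0$,*

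$$R_n(t)^2\ge\sup_{b>0}\Phi(b)\ge\frac1{\Sigma_n+t^2}\prod_{k<n}\Big(1+\frac{\omega_k}{\Sigma_n}\Big)^{-1}\ge\frac1{e(\Sigma_n+t^2)}.$$

*Proof.* On $\mathbb C=\mathbb R^2$, take $Ax=i\sqrt b\,x$ and $x_0=1$. Then $S=\{0\}$ and $x_{k+1}=(1-ia_k\sqrt b)(1+ic_k\sqrt b)^{-1}x_k$, so $\|A_tx_n\|^2=\Phi(b)$. Now choose $b=1/\Sigma_n$ and use $1+c_k^2b\le(1+a_k^2b)(1+\omega_kb)$. ∎

Two normalizations will be used for upper bounds. After a translation and a dilation of $H$, we may suppose that $0\in S$ and $\|x_0\|=\operatorname{dist}(x_0,S)=1$. We may also multiply $A$ by $\beta>0$ while dividing $t$ and all $c_k$ by $\beta$. This preserves the iterates, multiplies $R_n$ by $\beta$, divides $\Sigma_n$ by $\beta^2$, and replaces $\Phi(b)$ by $\beta^2\Phi(b/\beta^2)$.

The next lemma takes the place of the bounded variation in (1.2). It says that a bound satisfied by sufficiently many earlier residuals almost holds for the last one.

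**Lemma 4.** *Let $t,\lambda>0$ and $\emptyset\ne G\subset\{0,\dots,n-1\}$. Suppose that $\|v_k\|\le\lambda$ for $k\in G$ and $|a_k|\le t$ for $\min G\le k<n$. Then*

$$\|A_tx_n\|\le\lambda\Big(1+\frac{16}{3+\Theta}\Big),\qquad\text{where }\Theta=\sum_{k\in G}\frac{h_k}{t+c_k}.$$

*Proof.* We shall keep the iterates close to the sets

$$K_\gamma=\{q-tw:\ \varepsilon\ge0,\ w\in A^\varepsilon q,\ t\|w\|^2+\varepsilon\le t\gamma^2\},\qquad\gamma>0.$$

Let $y=q-tw\in K_\gamma$ and $E=t\|w\|^2+\varepsilon\le t\gamma^2$. Since

$$-\varepsilon\le\langle q-J_ty,w-A_ty\rangle=t\|w\|^2-t\|A_ty\|^2,$$

we have

$$\|A_ty\|\le\gamma. \tag{2.3}$$

Consider one step $x=p+cv$, $x^+=x-hv$, with $v\in Ap$ and $|a|\le t$, where $a=h-c$. Put $\theta=h/(t+c)\in(0,1]$, so that $x^+=(1-\theta)x+\theta(p-tv)$. Apply Lemma 2 with this $\theta$, and set $y^+=q^+-tw^+$ and $E^+=t\|w^+\|^2+\varepsilon^+$. Then $x^+-y^+=(1-\theta)(x-y)$ and

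$$E^+=(1-\theta)E+\theta t\|v\|^2+\theta(1-\theta)\langle p-tv-y,v-w\rangle.$$

Because $p-tv=x-(t+c)v$ and $(1-\theta)(t+c)=t-a$, this becomes

$$E^+=(1-\theta)E+\theta\big[t\|v\|^2+(t-a)\langle v,w-v\rangle\big]+\theta(1-\theta)\langle x-y,v-w\rangle. \tag{2.4}$$

We use (2.4) in two ways. First take $x=y$. Then $E^+=E-\theta B(a)$, where

$$B(s)=E-t\|v\|^2+(t-s)\langle v,v-w\rangle.$$

The function $B$ is affine, and

$$B(-t)=\varepsilon+t\|v-w\|^2\ge0,\qquad B(c)=\varepsilon+\langle p-q,v-w\rangle\ge0.$$

As $-t\le a\le c$, we obtain $E^+\le E$. Hence

$$(I-hA_c)K_\gamma\subset K_\gamma. \tag{2.5}$$

Next suppose that $\|v\|\le\lambda\le\gamma$ and $\|x-y\|\le tr$. Since $\|w\|\le\gamma$ and $0\le t-a\le2t$, the bracket in (2.4) is at most

$$t\|v\|^2+2t\|v\|(\gamma-\|v\|)\le t\big(\gamma^2-(\gamma-\lambda)^2\big).$$

Thus $E^+/t\le\gamma^2-\theta(\gamma-\lambda)^2+2\theta r\gamma$. It follows that $y^+\in K_{\gamma^+}$ and $\|x^+-y^+\|\le tr^+$, where

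$$\gamma^+=\gamma-\frac{\theta(\gamma-\lambda)^2}{2\gamma}+\theta r\ge\lambda,\qquad r^+=(1-\theta)r. \tag{2.6}$$

Now let $j=\min G$. By (2.1), $x_{j+1}$ is within $2t\lambda$ of $p_j-tv_j\in K_\lambda$. We start with $(\gamma,r)=(\lambda,2\lambda)$ and maintain a point of $K_\gamma$ within distance $tr$ of the current iterate. At an index outside $G$, (2.5) and nonexpansiveness allow us to keep the same pair $(\gamma,r)$. At an index in $G$, we use (2.6).

The number $d=\gamma-\lambda+2r$ starts at $4\lambda$, and (2.6) decreases it by

$$\theta\Big(\frac{(\gamma-\lambda)^2}{2\gamma}+r\Big).$$

In particular $d\le4\lambda$ throughout, so $\gamma\le5\lambda$ and $d^2\le(\gamma-\lambda)^2+16\lambda r$. The decrease is therefore at least $\theta d^2/(16\lambda)$. As long as $d>0$, the quantity $16\lambda/d$ increases by at least $\theta$. At time $n$ we consequently have $d\le16\lambda/(3+\Theta)$. Finally, (2.3) and Lemma 1 give $\|A_tx_n\|\le\gamma+r\le\lambda+d$. ∎

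The last lemma is an identity needed in Section 4. Suppose that $a_k+c_{k+1}>0$ for $k<n$, and put

$$\xi_k=\frac{v_k-v_{k+1}}{a_k+c_{k+1}},\qquad\pi_k=v_k-c_{k+1}\xi_k,\qquad\zeta_k=p_k-c_{k+1}\pi_k,\qquad\eta_k=\xi_k+\zeta_k.$$

By (2.1),

$$\begin{aligned}p_k&=\zeta_k+c_{k+1}\pi_k,&v_k&=\pi_k+c_{k+1}\xi_k,\\p_{k+1}&=\zeta_k-a_k\pi_k,&v_{k+1}&=\pi_k-a_k\xi_k.\end{aligned} \tag{2.7}$$

Set $g_k=\langle p_k,v_k\rangle$ and $M_k=\langle p_k-p_{k+1},v_k-v_{k+1}\rangle$. Both are nonnegative when $0\in S$. Finally, let

$$P_k=\prod_{i<k}\frac{1+c_i^2}{1+a_i^2},\qquad W_k=(1+c_k^2)P_k,\qquad s_k=\sum_{i<k}\Big(\frac1{1+a_i^2}-\frac1{1+c_i^2}\Big)\ge0.$$

**Lemma 5.** *In this notation, suppose that $b=1$ is a critical point of $\Phi=\Phi_{n,c_n}$. Then*

$$\begin{aligned}\|x_0\|^2-\frac{\|v_n\|^2}{\Phi(1)}={}&\sum_{k<n}P_{k+1}s_{k+1}\Big[(c_{k+1}^2-a_k^2)\|\eta_k\|^2+\frac{2(1+a_k^2)(1+c_{k+1}^2)}{a_k+c_{k+1}}M_k\Big]\\&+2\sum_{k\le n}W_k\mu_kg_k,\end{aligned} \tag{2.8}$$

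*where $a_{-1}=0$ and*

$$\mu_k=\frac{c_k}{1+c_k^2}+\frac{a_k}{1+a_k^2}-s_ka_{k-1}-s_{k+1}c_{k+1}\quad(k<n),\qquad\mu_n=\frac{c_n-a_{n-1}}{1+c_n^2}.$$

*Proof.* Put $D_k=\|v_k\|^2-\|p_k\|^2$, $\sigma_k=s_k+c_k^2/(1+c_k^2)$ and $U_k=W_k(\|p_k\|^2+\sigma_kD_k)$. For $k<n$ we also have $W_k=(1+a_k^2)P_{k+1}$ and $\sigma_k=s_{k+1}+a_k^2/(1+a_k^2)$. Hence (2.1) gives the two expressions

$$\begin{aligned}U_k&=P_k\big[\|x_k\|^2-2c_kg_k+s_k(1+c_k^2)D_k\big]\\&=P_{k+1}\big[\|x_{k+1}\|^2+2a_kg_k+s_{k+1}(1+a_k^2)D_k\big].\end{aligned}$$

Writing $a=a_k$ and $c=c_{k+1}$, we deduce

$$U_k-U_{k+1}=P_{k+1}\big[2ag_k+2cg_{k+1}+s_{k+1}\big((1+a^2)D_k-(1+c^2)D_{k+1}\big)\big]. \tag{2.9}$$

Let $X=\|\pi_k\|^2-\|\zeta_k\|^2$ and $Z=\langle\pi_k,\xi_k\rangle=M_k/(a+c)^2$. Expanding (2.7) yields

$$\begin{aligned}D_k+2cg_k&=(1+c^2)(X+2cZ)+c^2\|\eta_k\|^2,\\D_{k+1}-2ag_{k+1}&=(1+a^2)(X-2aZ)+a^2\|\eta_k\|^2.\end{aligned}$$

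Eliminating $X$, we get

$$\begin{aligned}(1+a^2)D_k-(1+c^2)D_{k+1}={}&(c^2-a^2)\|\eta_k\|^2+2(a+c)(1+a^2)(1+c^2)Z\\&-2c(1+a^2)g_k-2a(1+c^2)g_{k+1}.\end{aligned}$$

Insert this in (2.9) and sum over $k<n$. At one end, $U_0=\|x_0\|^2-2c_0g_0$. At the other, (2.2) gives $s_n=1/(1+c_n^2)$, so $\sigma_n=1$ and $U_n=W_n\|v_n\|^2=\|v_n\|^2/\Phi(1)$. This proves (2.8). ∎

Certificates of this kind come from the performance estimation method [14]. For constant steps and $\rho_k\equiv1$, the weights of $M_k$ and $g_k$ reduce, up to normalization, to those of Gu and Yang [9].

## 3. The algorithm with arbitrary parameters

The bound $\Sigma_n^{-1/2}$ in [5–7] combines Lemma 1 with the monotonicity of $\|v_k\|$, which can fail when both parameters vary. To reach the factor $1/e$, we need both a substitute for this monotonicity and a lower bound on the rate of decrease. We obtain them by averaging the pairs $(p_k,v_k)$ backward in time, on a scale much longer than the steps.

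**Theorem 6.** *Let $n\ge1$, $t>0$ and $\delta=\max\{t,c_0,\dots,c_{n-1}\}/\sqrt{\Sigma_n}$. Suppose that*

(a) *$\delta\le1/16$;*

(b) *$|\rho_k-1|c_k\le t$ for every $k<n$ with $\Sigma_{k+1}>(1-\sqrt\delta)\Sigma_n$.*

*Then, with an absolute constant $C$,*

$$1-\delta^2\le e\,\Sigma_nR_n(t)^2\le1+C\sqrt\delta.$$

*Proof.* The lower bound follows from Lemma 3. For the upper bound, normalize so that $0\in S$, $\|x_0\|=1$ and $\Sigma_n=1$. Put $\tau=\sqrt\delta$ and $N_k=\|x_k\|^2\le1$. Then $t,c_k\le\delta\le\tau/4$ for $k<n$. We shall find enough indices with $\|v_k\|^2\le e^{-1}+O(\tau)$ to apply Lemma 4.

*Step 1: a nonincreasing quantity.* We construct $w_k\in A^{\varepsilon_k}q_k$ with $x_k=q_k+\tau w_k$ by backward induction, starting from

$$(q_n,w_n,\varepsilon_n)=(J_\tau x_n,A_\tau x_n,0).$$

For $k<n$, put $\ell=\tau+a_k$. Obtain $(q_k,w_k,\varepsilon_k)$ by applying Lemma 2 to $(q_{k+1},w_{k+1},\varepsilon_{k+1})$ and $(p_k,v_k)$ with $\theta=h_k/\ell\in(0,1)$. Since $p_k+\tau v_k=x_{k+1}+\ell v_k$, we indeed have $q_k+\tau w_k=x_{k+1}+h_kv_k=x_k$. Define

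$$F_k=\|w_k\|^2-2\varepsilon_k/\tau,\qquad\Delta_k=F_k-F_{k+1}.$$

In one-step calculations we omit the index $k$ and denote $k+1$ by a prime. Let $\xi=(v-w')/\ell$. As $p-q'=av+\tau w'$, we have

$$M:=\langle p-q',v-w'\rangle=\ell^2\langle w'+a\xi,\xi\rangle,\qquad Y:=M+\varepsilon'\ge0.$$

From $w=w'+h\xi$ and Lemma 2,

$$\|w\|^2-\|w'\|^2=\frac{2hM}{\ell^2}+\omega\|\xi\|^2,\qquad\varepsilon-\varepsilon'=\frac{h(\tau-c)M}{\ell^2}-\frac{h\varepsilon'}{\ell}.$$

Therefore

$$\Delta=\omega\|\xi\|^2+\frac{2hc}{\tau\ell^2}Y+\frac{2h(\ell-c)}{\tau\ell^2}\varepsilon'. \tag{3.1}$$

All three terms are nonnegative, since $\ell-c\ge\tau/2$.

Put $u=A_\tau x_0$. Testing $w_0\in A^{\varepsilon_0}q_0$ against $(J_\tau x_0,u)$ gives $\varepsilon_0\ge\tau\|w_0-u\|^2$. Thus

$$0\le F_n\le\dots\le F_0\le\|w_0\|^2-2\|w_0-u\|^2\le2\|u\|^2\le2/\tau^2. \tag{3.2}$$

*Step 2: two coupled inequalities.* Expanding $v=w'+\ell\xi$ gives

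$$\|v\|^2-F'=(\tau^2-a^2)\|\xi\|^2+\frac2\ell Y+\frac{2a}{\tau\ell}\varepsilon'.$$

Multiply by $\omega\le2hc$ and compare term by term with (3.1). The ratios of the coefficients are at most $\tau^2$, $2\tau\ell\le3\tau^2$ and, in absolute value, $2c^2\ell/(\ell-c)\le3\delta^2$. Only the third term can be negative. Hence

$$-3\delta^2\Delta\le\omega(\|v\|^2-F')\le3\tau^2\Delta. \tag{3.3}$$

Together with Lemma 1 and (3.2), this yields

$$N_k\ge N_{k+1}+\omega_kF_{k+1}-r_k, \tag{3.4}$$

where $r_k=3\delta^2\Delta_k\ge0$ and $\sum_kr_k\le6\tau^2\le2\tau$.

Since $0\in A0$, we have $\langle q',w'\rangle\ge-\varepsilon'$, and so

$$\tau F'\le\langle x',w'\rangle\le\langle x',v\rangle+\ell\|x'\|\|\xi\|.$$

Moreover, $2h\langle x',v\rangle\le N-N'$, which gives $\omega\langle x',v\rangle\le\delta(N-N')$. Using $\delta/\tau=\tau$ and $\ell/\tau\le1+\tau$, we find

$$2\omega F'\le2\tau(N-N')+\omega\|\xi\|^2+(1+\tau)^2\omega N'.$$

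By (3.1), $\omega\|\xi\|^2\le\Delta$. Consequently

$$F_k\ge(1+2\omega_k)F_{k+1}-\omega_kN_{k+1}-\tilde r_k, \tag{3.5}$$

where $\tilde r_k=2\tau(N_k-N_{k+1})+3\tau\omega_k\ge0$ and $\sum_k\tilde r_k\le5\tau$.

*Step 3: the constant $e$.* Put

$$\Pi_k=\prod_{i<k}(1+\omega_i),\qquad\kappa_k=\sum_{i<k}\frac{\omega_i}{1+\omega_i},\qquad V_k=\Pi_k\big[(1-\kappa_k)N_k+\kappa_kF_k\big].$$

Then $0\le\kappa_k\le1$, $e^{\kappa_k}\le\Pi_k\le e$ and $V_0=1$. Multiply (3.4) by $\Pi_k(1-\kappa_k)$ and (3.5) by $\Pi_k\kappa_k$, and add. This gives $V_k\ge V_{k+1}-e(r_k+\tilde r_k)$. Hence $V_k\le1+20\tau$ for all $k\le n$.

Let $m$ be the largest index with $\Sigma_m\le1-\tau$. Since $\omega_k\le\delta^2$,

$$\kappa_m\ge\frac{1-\tau-\delta^2}{1+\delta^2}\ge1-2\tau.$$

It follows that

$$F_m\le f:=\frac{1+20\tau}{1-2\tau}\,e^{2\tau-1}.$$

*Step 4: the last iterate.* The indices $m,\dots,n-1$ have total weight $\Omega=\sum_{k=m}^{n-1}\omega_k\ge\tau$. By (3.2) and (3.3),

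$$\sum_{k=m}^{n-1}\omega_k\|v_k\|^2\le(\Omega+3\tau^2)F_m\le(1+3\tau)f\,\Omega.$$

Define $\lambda>0$ by $\lambda^2=(1+\tau)(1+3\tau)f$, and let $G=\{k:m\le k<n,\ \|v_k\|\le\lambda\}$. Markov's inequality gives

$$\sum_{k\in G}\omega_k\ge\frac{\tau\Omega}{1+\tau}\ge\frac\delta2.$$

Since $h_k/(t+c_k)\ge\omega_k/(4\delta^2)$, we have $\Theta\ge1/(8\delta)$. Condition (b) says that $|a_k|\le t$ for $m\le k<n$. Lemma 4 now gives

$$\|A_tx_n\|^2\le(1+128\delta)^2(1+\tau)(1+3\tau)f\le e^{-1}(1+C\tau),$$

where $C$ is absolute because $\tau\le1/4$. ∎

Condition (b) cannot be omitted. Let $A$ be the subdifferential of the function equal to $x$ on $[0,\infty)$ and to $+\infty$ elsewhere. Take $c_k\equiv1$, $\rho_k\equiv\rho>1$ and $x_0=1+(n-1)\rho$. Then $x_n=1-\rho$ and $|A_tx_n|=(\rho-1)/t$, so $R_n(t)\to\infty$ as $t\to0$.

The first part of the next corollary contains (1.4). The second determines the worst case of the residual studied in [4], since (1.2) forces $(c_k)$ to have a positive limit.

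**Corollary 7.** *Suppose that $\Sigma_n\to\infty$.*

(1) *Fix $t>0$ with $t\ge\sup_k|\rho_k-1|c_k$. Then $R_n(t)\sim(e\Sigma_n)^{-1/2}$ if and only if $\max_{k<n}c_k^2=o(\Sigma_n)$.*

(2) *If $c_k\to c\in(0,\infty)$, then the worst value of $\|x_n-J_{c_n}x_n\|/\operatorname{dist}(x_0,S)$ is*

$$c_nR_n(c_n)\sim\Big(e\sum_{k<n}\rho_k(2-\rho_k)\Big)^{-1/2}.$$

*Proof.* (1) Sufficiency follows from Theorem 6. Suppose that the condition fails. Since $\omega_k\ge c_k^2-t^2$, there is $u>0$ such that $\max_{k<n}\omega_k/\Sigma_n\ge u$ for infinitely many $n$. For those $n$, the product in Lemma 3 is at least $e^{-1}e^u/(1+u)>e^{-1}$.

(2) We have $\Sigma_n\sim c^2\sum_{k<n}\rho_k(2-\rho_k)$, so Lemma 3 gives the lower bound. Fix $t>c$. The indices in condition (b) tend to infinity with $n$, so Theorem 6 applies for large $n$. By Lemma 1, eventually $c_nR_n(c_n)\le tR_n(t)$. Let $n\to\infty$ and then $t\downarrow c$. ∎

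Every nonexpansive $T:H\to H$ has the form $2J_1-I$. Part (2) therefore applies to the iteration $x_{k+1}=(1-\alpha_k)x_k+\alpha_kTx_k$ with $\operatorname{Fix}T\ne\emptyset$. For every sequence $(\alpha_k)\subset(0,1)$ with $\sum_k\alpha_k(1-\alpha_k)=\infty$, the worst value of $\|x_n-Tx_n\|/\operatorname{dist}(x_0,\operatorname{Fix}T)$ is asymptotic to

$$\Big(e\sum_{k<n}\alpha_k(1-\alpha_k)\Big)^{-1/2}.$$

## 4. The algorithm with ordered or slowly varying parameters

Formula (1.3) says that, for the PPA with constant steps,

$$R_n(c_n)^2=\max_{b>0}\ \frac b{1+c_n^2b}\prod_{k<n}\frac{1+(\rho_k-1)^2c_k^2b}{1+c_k^2b}. \tag{4.1}$$

Lieder's result [10] gives the same equality for a constant step and a constant factor with $0\le\rho-1<\sqrt{n/(n+1)}$.

The equality does not hold for all parameters. Take $n=1$, $c_0=c_1=1$ and $\rho_0=1/2$. The right side of (4.1) is $1/3$, whereas $A=\frac23\partial|\cdot|$ and $x_0=1$ give $|v_1|^2=4/9$.

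We prove (4.1) for two classes of parameters. The first contains both cases just mentioned. It also contains the PPA with arbitrary nonincreasing steps.

**Theorem 8.** *Let $n\ge1$ and recall that $a_k=(\rho_k-1)c_k$. Suppose that*

(a) *$0\le a_0\le\dots\le a_{n-1}\le c_n\le\dots\le c_0$;*

(b) *$\sum_{k<n}a_k^{-2}>\sum_{k\le n}c_k^{-2}$, where $0^{-2}=\infty$.*

*Then (4.1) holds.*

*Proof.* By (2.2) and (b), $\Phi'$ is positive near $0$ and negative for large $b$. So $\Phi$ has a critical point, which we rescale to $1$. We also take $0\in S$. By Lemma 3, it suffices to show that the right side of (2.8) is nonnegative. Condition (a) gives this for the first sum and gives $\mu_n\ge0$. It remains to check $\mu_k\ge0$ for $k<n$.

Write $a=a_k$, $c=c_k$, $d=c_{k+1}$ and $\varphi(x)=1/(1+x^2)$, so that $0\le a\le d\le c$. The numbers $\sigma_k$ in the proof of Lemma 5 satisfy $\sigma_{k+1}-\sigma_k=\varphi(a_k)-\varphi(c_{k+1})\ge0$ and $\sigma_n=1$. Thus

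$$s_{k+1}\le\varphi(d),\qquad0\le s_k\le\varphi(c)+\varphi(d)-\varphi(a). \tag{4.2}$$

Using these bounds and $a_{k-1}\le a$, we obtain

$$\begin{aligned}\mu_k&\ge2a\big(\varphi(a)-\varphi(d)\big)+(c-a)\varphi(c)-(d-a)\varphi(d)\\&\ge\varphi(c)\varphi(d)(c-d)\big[1+a^2-(c-a)(d-a)\big].\end{aligned}$$

By (4.2), $\varphi(a)\le\varphi(c)+\varphi(d)$. This is equivalent to $(c^2-a^2)(d^2-a^2)\le(1+a^2)^2$. Since $(c-a)^2\le c^2-a^2$ and $(d-a)^2\le d^2-a^2$, the last bracket is nonnegative. ∎

With underrelaxation or increasing steps, some $\mu_k$ may be negative. If the parameters vary slowly, this happens only at the last few indices. We then compensate by using monotonicity between $p_{k-1}$ and $p_{k+1}$, which Lemma 5 does not use. Below, $\asymp$ means equality up to factors bounded above and away from zero.

**Theorem 9.** *Suppose that*

(a) *$0<\inf_k\rho_k\le\sup_k\rho_k<2$ and $\rho_{k+1}-\rho_k=O(1/k)$;*

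(b) *$c_k\asymp(k+1)^\alpha$ for some $\alpha>-1/2$, and $c_{k+1}/c_k=1+O(1/k)$;*

(c) *$|\rho_k-1|c_k<c_{k+1}$ for every $k$.*

*Then (4.1) holds for all sufficiently large $n$.*

*Proof.* Again we take $0\in S$ and show that the right side of (2.8), denoted by $Q$, is nonnegative. All constants and all thresholds for $n$ below depend only on the parameter sequences.

*Step 1: the coefficients.* We have $\Sigma_n\asymp n^{2\alpha+1}$ and $\max_{k\le n}c_k^2=o(\Sigma_n)$. With $t=c_n$, expression (2.2) therefore tends to $1/2$ at $b=1/(2\Sigma_n)$ and to $-1$ at $b=2/\Sigma_n$. For large $n$, choose a critical point between these values and rescale it to $1$. After rescaling,

$$c_k^2\asymp(k+1)^{2\alpha}n^{-2\alpha-1}\qquad(k\le n).$$

In particular, $\max_{k\le n}c_k\to0$ and $\sum_{k\le n}c_k^2=O(1)$. It follows that

$$P_k\asymp W_k\asymp1,\qquad s_{k+1}-s_k\asymp c_k^2,\qquad s_k\asymp kc_k^2,\qquad1-s_k\ge s_n-s_k\asymp\frac{n-k}n.$$

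For $k\ge1$, both $a_k-a_{k-1}$ and $c_{k+1}-c_k$ are $O(c_k/k)$. As $s_0=0$, we get

$$\mu_k=\rho_kc_k(1-s_k)+O(c_k^3)\qquad(0\le k<n).$$

Hence $\mu_k\ge0$ for $k\le n/2$ when $n$ is large.

Put $\tau=n^{-1/2}$. For $n/2\le k<n$ we have $c_k\asymp\tau$, $c_{k+1}\pm a_k\asymp\tau$ and $s_{k+1}\asymp1$. So there are constants $\gamma,K>0$ with the following properties. In (2.8), the coefficients of $\|\eta_k\|^2$ and $M_k$ for these $k$ are at least $\gamma\tau^2$ and $\gamma/\tau$, respectively. Moreover,

$$2W_n\mu_n\ge\gamma\tau,\qquad2W_{n-j}\mu_{n-j}\ge\tau^3(\gamma j-K)\quad(1\le j\le n/2).$$

Let $K_0=\sum_{j\ge1}\max\{K-\gamma j,0\}$, and fix an integer $L\ge2$ with $\gamma L-K\ge2K_0$. For $n\ge2L$, put

$$u_j=g_{n-j}\ge0,\qquad u^*=\max_{0\le j\le L}u_j,\qquad E=\sum_{k=n-L}^{n-1}\big(\tau^2\|\eta_k\|^2+M_k/\tau\big).$$

By (c), every term in the first sum of (2.8) is nonnegative. Therefore

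$$Q\ge\gamma E+\gamma\tau u_0+K_0\tau^3(2u_L-u^*). \tag{4.3}$$

*Step 2: approximate convexity of $(u_j)$.* Fix $n-L<k<n$, and write $a=a_{k-1}$ and $c=c_{k+1}$. Equations (2.7), at the indices $k$ and $k-1$, give

$$\begin{aligned}v_k+cp_k&=(1+c^2)\pi_k+c\eta_k,&cv_k-p_k&=(1+c^2)\xi_k-\eta_k,\\v_k-ap_k&=(1+a^2)\pi_{k-1}-a\eta_{k-1},&-av_k-p_k&=(1+a^2)\xi_{k-1}-\eta_{k-1}.\end{aligned}$$

Set

$$\nu_+=\frac{1+c^2}{a_k+c},\qquad\nu_-=\frac{1+a^2}{a+c_k},\qquad\nu_0=a+c,\qquad\nu=\nu_++\nu_--\nu_0.$$

Subtract the second row from the first and use $\pi_i=(p_i-p_{i+1})/(a_i+c_{i+1})$. We find

$$\begin{aligned}\nu p_k-\nu_+p_{k+1}-\nu_-p_{k-1}&=-(c\eta_k+a\eta_{k-1}),\\\nu v_k-\nu_+v_{k+1}-\nu_-v_{k-1}&=\eta_k-\eta_{k-1}.\end{aligned}$$

The inner product of the two right sides is $O(E/\tau)$. That of the two left sides equals

$$\nu\nu_+M_k+\nu\nu_-M_{k-1}-\nu_+\nu_-\langle p_{k-1}-p_{k+1},v_{k-1}-v_{k+1}\rangle-\nu_0(\nu g_k-\nu_+g_{k+1}-\nu_-g_{k-1}).$$

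The first two terms are $O(E/\tau)$, because $\nu,\nu_\pm\asymp1/\tau$. The third term is nonpositive by monotonicity. Also, $\nu_0\nu_\pm=1+O(1/n)$ and $\nu_0\nu=2+O(1/n)$. Hence, for some constant $K_1$,

$$2u_j-u_{j-1}-u_{j+1}\le\beta:=K_1\Big(\frac E\tau+\frac{u^*}n\Big)\qquad(0<j<L).$$

*Step 3: conclusion.* The sequence $u_j-\beta j(L-j)/2$ is convex, so $u^*\le u_0+u_L+\beta L^2/8$. For large $n$, the term containing $u^*/n$ can be absorbed on the left. This gives

$$u^*\le2u_0+2u_L+K_1L^2E/\tau.$$

Substituting in (4.3), we arrive at

$$Q\ge(\gamma-K_0K_1L^2\tau^2)E+(\gamma-2K_0\tau^2)\tau u_0.$$

This is nonnegative for large $n$, and Lemma 3 completes the proof. ∎

For constant parameters, Theorem 9 extends (1.3) to the whole range of relaxation factors.

**Corollary 10.** *Let $c_k\equiv c$ and $\rho_k\equiv\rho\in(0,2)$. There is $n_0(\rho)$ such that, for $n\ge n_0(\rho)$,*

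$$\|x_n-J_cx_n\|^2\le\frac{n^n}{(n+1)^{n+1}}\cdot\frac{\operatorname{dist}(x_0,S)^2}{\rho(2-\rho)}.$$

*For each such $n$, equality holds for one of the planar operators of Lemma 3.*

*Proof.* Rescale to $c=1$ and apply Theorem 9. With $B=b/(1+b)$, we have $\Phi(b)=B(1-\rho(2-\rho)B)^n$. For large $n$, its maximum over $0<B<1$ is attained at $B=1/((n+1)\rho(2-\rho))$. ∎

The example at the start of this section shows that the restriction to large $n$ cannot be dropped in general. We have not determined the least $n_0(\rho)$, and we do not claim that the error term $\sqrt\delta$ in Theorem 6 is optimal.

**Abbreviations**

PPA: proximal point algorithm; RPPA: relaxed proximal point algorithm.
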